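# ON THE NUMBER OF FACE CHANGES NEEDED TO IDENTIFY THE ACTIVE CONSTRAINTS IN SMOOTH CONCAVE MAXIMIZATION ON A POLYTOPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *A concave function, whose gradient has a known Lipschitz constant, is to be maximized on an n-dimensional polytope. We give an active set algorithm whose iterates converge to a solution and, from some iteration on, have exactly the same active constraints as that solution. No nondegeneracy, uniqueness or error bound is assumed. The points at which the function is evaluated change face at most n(n+3)/2 times, and at most n of these changes release constraints. On every polytope, both numbers are optimal in the worst case among deterministic methods with this identification property. On a box, the optimal worst-case expected number of changes for randomized methods is of order n log n. These results count face changes, not function evaluations.*

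Keywords: Optimization; active set methods; degeneracy; lower bounds.

## 1. INTRODUCTION

This paper deals with the maximization of a smooth concave function on a polytope, with bound constraints as the leading example. An active set method applies an unconstrained algorithm inside one face at a time. Each change of face interrupts that algorithm, and the aim is to arrive at a face whose relative interior contains a solution. We ask how many changes this requires.

Friedlander and Martínez [8] introduced a non-returning principle for bound constraints. Their method releases constraints only when the step is certain to exceed the maximum of the function on the current closed face. Without assuming nondegeneracy, they proved that the iterates finally stay in one face whose closure contains a solution.

Two questions remain. First, the final face may be too large: gradient steps for $-x^2$ on $[0,1]$ can stay in the interior forever. Second, the test guarantees the elimination of only one closed face at a time, and a box has $3^n$ faces. The first defect can be cured by trying the faces in order of increasing dimension, but this may again visit all of them.

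Other identification results rest on regularity assumptions. Gradient projection finds the active set under strict complementarity [1, 2], and [13] bounds the number of iterations in terms of the condition number and the complementarity margin. Without strict complementarity, the results of [3, 6] confine the iterates to a family of faces and leave the weakly active constraints undecided. The estimates of [5, 14] recover the whole active set, but need an error bound. Degenerate problems are also treated in [4, 9] for quadratic functions, and in [11] under a strong second-order condition. None of these works gives, for general concave functions, a bound on the number of face changes that is polynomial in the dimension and independent of the function.

We determine the best possible bound for concave functions whose gradient has a known Lipschitz constant. For deterministic methods it is exactly $n(n+3)/2$ on every $n$-dimensional polytope, whatever the number of constraints (Theorems 2.1 and 3.1). The algorithm rests on a stronger non-returning principle: its $r$-th restart eliminates *all* faces of dimension less than $r$, including those that it never visited.

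On a box we prove three further facts. If evaluations are free and only changes of an announced guess are counted, the deterministic optimum is $(n-1)(n+2)/2$ for $n\ge2$. Asking a deterministic method for a minimal optimal face costs exponentially many changes, and asking for the constraints active at all solutions is impossible (Theorem 3.2). Finally, randomization reduces the optimal number of face changes to order $n\log n$ (Theorem 3.3).

Several ingredients are borrowed. The test for leaving a face is a variant of the one in [8]. The logarithmic barrier is classical [7], and interior points have been used to eliminate variables in linear programming [16]. The lower bounds use a resisting oracle [12]. Identification in the limit, and the counting of changes of a guess, go back to [10, 15].

## 2. MAIN RESULTS

### General hypotheses

The problem is

$$\text{Maximize } f(x)\quad\text{s. t. } x\in\Omega=\{x\in\mathbb R^n \mid s_i(x)\ge0,\ i=1,\dots,m\}. \tag{2.1}$$

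The $s_i$ are nonconstant affine functions, and $\Omega$ is bounded and has nonempty interior. A number $L>0$ is given. We call $f$ *admissible* if it is concave and continuously differentiable on $\Omega$, and its gradient $g$ satisfies, in the Euclidean norm,

$$\|g(x)-g(y)\|\le L\|x-y\|\quad\text{for all }x,y\in\Omega. \tag{2.2}$$

The optimal value is $f^*$ and the set of solutions is $X^*$.

The active set of $x$ is $I(x)=\{i\mid s_i(x)=0\}$. The nonempty sets $F_I=\{x\in\Omega\mid I(x)=I\}$ are the *open faces*, and their closures $\bar F_I$ are the *closed faces*. Thus $F_\emptyset$ is the interior of $\Omega$. Let $S_r$ be the union of the faces of dimension at most $r$, with $S_{-1}=\emptyset$. Define

$$d(f)=\min\{r\mid S_r\cap X^*\ne\emptyset\},\qquad N(n,d)=\sum_{r=0}^{d}(n-r+1)-1.$$

On a box, $d(f)$ is the least number of free variables in a solution. Note that $N(n,n)=n(n+3)/2$.

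A *method* knows $\Omega$ and $L$, and evaluates $f$ and $g$ at points $z^0,z^1,\dots$ of $\Omega$, each chosen from the previous answers. A method that stops is regarded as repeating its last point.

The method *identifies* $f$ if all $z^j$ with $j$ large lie in one open face that meets $X^*$. A *face change* is an index $j$ with $I(z^{j+1})\ne I(z^j)$. It is a *release* if $I(z^{j+1})\not\supseteq I(z^j)$.

We use three constants:

- $D$ is an upper bound for the diameter of $\Omega$.
- $\sigma>0$ is a lower bound for the nonzero values of the $s_i$ at the vertices of $\Omega$. For a box with its usual $2n$ constraints, we may take the length of the shortest side.
- $G=\|g(z^0)\|+LD$, where $z^0$ is an interior starting point. Thus $\|g\|\le G$ on $\Omega$.

Let $\Pi_I$ be the orthogonal projector on the subspace parallel to $F_I$, and let $B_I(x)=\sum_{i\notin I}\log s_i(x)$. For $\mu>0$ and $0<\varepsilon\le1$, we call $x\in F_I$ a *$(\mu,\varepsilon)$-center* if

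$$D\,\|\Pi_I(g(x)+\mu\nabla B_I(x))\|\le\varepsilon\mu. \tag{2.3}$$

A vertex satisfies (2.3) trivially. On any other face, $B_I$ is strictly concave, because $\Omega$ contains no line, and tends to $-\infty$ at the relative boundary. Hence any globally convergent unconstrained algorithm applied to $f+\mu B_I$ reaches (2.3) in finitely many steps. The gradient method with Armijo's rule is an example. Trial points outside $F_I$ are rejected without evaluating $f$.

**LEMMA 2.1:** *If $x\in F_I$ is a $(\mu,\varepsilon)$-center, then, for all $y\in\bar F_I$,*

$$f(y)+\mu\sum_{i\notin I}\frac{s_i(y)}{s_i(x)}\le f(x)+(m+1)\mu. \tag{2.4}$$

*Proof:* By (2.3), $\langle g(x)+\mu\nabla B_I(x),y-x\rangle\le\mu$. By concavity, $\langle g(x),y-x\rangle\ge f(y)-f(x)$. Finally,

$$\langle\nabla B_I(x),y-x\rangle=\sum_{i\notin I}\left(\frac{s_i(y)}{s_i(x)}-1\right).$$

These three relations give (2.4). ∎

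The increase guaranteed by one gradient projection step is

$$\Delta(x)=\max_{y\in\Omega}\left\{\langle g(x),y-x\rangle-\frac L2\|y-x\|^2\right\}.$$

Computing it needs no further evaluation of $f$, and takes $O(n)$ operations on a box.

**LEMMA 2.2:** *For all $x\in\Omega$,*

$$0\le\Delta(x)\le f^*-f(x)\le2\Delta(x)+D\sqrt{2L\Delta(x)}. \tag{2.5}$$

*If $x\in F_I$ is a $(\mu,\varepsilon)$-center and $\Delta(x)\ge(m+2)\mu$, then*

$$f(y)\le f^*-\mu\quad\text{for all }y\in\bar F_I. \tag{2.6}$$

*Proof:* The choice $y=x$ gives $\Delta(x)\ge0$. By (2.2), the expression maximized in $\Delta(x)$ is at most $f(y)-f(x)$, so $\Delta(x)\le f^*-f(x)$.

Put $e=f^*-f(x)$ and take $y=x+t(x^*-x)$, with $x^*\in X^*$ and $t\in[0,1]$. By concavity, $\Delta(x)\ge te-t^2LD^2/2$. If $e\ge LD^2$, the choice $t=1$ gives $e\le2\Delta(x)$. Otherwise $t=e/(LD^2)$ gives $e^2\le2LD^2\Delta(x)$. This proves (2.5).

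For (2.6), use (2.4) and (2.5):

$$f(y)\le f(x)+(m+1)\mu\le f^*-\Delta(x)+(m+1)\mu\le f^*-\mu.\qquad∎$$

At a vertex, each $s_i$ is either zero or at least $\sigma$. Once $S_{r-1}$ has been eliminated, the nearly optimal points of $S_r$ have a similar gap.

**LEMMA 2.3:** *Let $0<\gamma\le GD$, and assume that $f\le f^*-2\gamma$ on $S_{r-1}$. If $y\in S_r$ and $f(y)\ge f^*-\gamma$, then, for each $i$,*

$$s_i(y)=0\quad\text{or}\quad s_i(y)\ge\frac{\sigma\gamma}{GD}.$$

*Proof:* Since $y\notin S_{r-1}$, it lies in an open face $E$ of dimension $r$. Suppose that $s_i(y)>0$. Then $s_i(v)\ge\sigma$ for some vertex $v$ of $\bar E$. If $r=0$, then $y=v$ and the result follows.

If $r>0$, let $z$ be the last point of $\bar E$ on the ray from $v$ through $y$. Then $z\in S_{r-1}$, and $y=tv+(1-t)z$ with $t\in(0,1)$. We have

$$\gamma\le f(y)-f(z)\le G\|y-z\|\le GDt.$$

Therefore $s_i(y)\ge t\,s_i(v)\ge\sigma\gamma/(GD)$. ∎

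### Algorithm 2.1

Let $\mu_0\ge\mu_1\ge\cdots$ be positive numbers tending to zero. Start with $k=0$, $r=0$, $I=\emptyset$ and $\gamma=GD$.

**Step 1:** Evaluating $f$ and $g$ only in $F_I$, compute a $(\mu_k,1/(k+1))$-center $x^k\in F_I$.

**Step 2:** If $\Delta(x^k)\ge(m+2)\mu_k$, go to Step 5.

**Step 3:** Let

$$\delta=\frac{\sigma\gamma}{(m+2)GD},\qquad J=\{i\mid s_i(x^k)\le\delta\}.$$

If $J=I$, go to Step 6.

**Step 4:** Let $K=\{x\in\Omega\mid s_i(x)=0,\ i\in J\}$. If $K$ is empty or $\dim K<r$, go to Step 5. Otherwise, redefine $I$ so that $\bar F_I=K$, and go to Step 6.

**Step 5 (restart):** Set $r\leftarrow r+1$, $I\leftarrow\emptyset$, $\gamma\leftarrow\frac12\min\{\gamma,\mu_k\}$.

**Step 6:** Set $k\leftarrow k+1$ and go to Step 1.

The iterations that begin with a given value of $r$ form *sweep $r$*. The constraints added at Step 4 may be wrong. The point of the next lemma is that adding them never excludes a nearly optimal point of $S_r$.

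**LEMMA 2.4 (non-returning principle):** *At the beginning of every iteration,*

$$f(y)\le f^*-2\gamma\quad\text{for all }y\in S_{r-1}. \tag{2.7}$$

*Proof:* There is nothing to prove for $r=0$. Assume that (2.7) holds during sweep $r$, and that this sweep ends at iteration $k$. Throughout the proof, $\gamma$ and $\delta$ denote the values used in sweep $r$. Suppose, by contradiction, that some $y\in S_r$ satisfies

$$f(y)>f^*-\min\{\gamma,\mu_k\}. \tag{2.8}$$

We claim that $y$ belongs to every closed face used in the sweep, and to every set $K$ formed in it. The first of these faces is $\Omega$. Assume that $y\in\bar F_I$ at an iteration $j\le k$ of the sweep. By (2.8), $f(x^j)-f(y)<\mu_k\le\mu_j$. So (2.4) gives

$$s_i(y)<(m+2)\,s_i(x^j)\quad\text{for all }i\notin I.$$

If Step 4 is executed, then $s_i(y)<(m+2)\delta=\sigma\gamma/(GD)$ for every $i\in J\setminus I$. By Lemma 2.3, these $s_i(y)$ are zero. Hence $y\in K$, and the claim follows by induction.

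If the sweep ends through Step 2, then (2.6) gives $f(y)\le f^*-\mu_k$. If it ends through Step 4, then $K$ contains $y$, so $\dim K<r$ and (2.7) applies to $y$. Both conclusions contradict (2.8).

Thus $f\le f^*-\min\{\gamma,\mu_k\}$ on $S_r$, which is (2.7) for the next sweep. ∎

**THEOREM 2.1:** *Let $f$ be admissible and $d=d(f)$. Algorithm 2.1, which does not use $d$, has the following properties.*

*(a) Its sequence of evaluation points has at most $N(n,d)\le n(n+3)/2$ face changes, of which at most $d$ are releases.*

*(b) For all $k$, with at most $d$ exceptions,*

$$f^*-f(x^k)\le2(m+2)\mu_k+D\sqrt{2L(m+2)\mu_k}.$$

*(c) The sequence $(x^k)$ converges to a solution $x^*$, and $I(x^k)=I(x^*)$ for all large $k$. In particular, the algorithm identifies $f$.*

*Proof:* By Lemma 2.4, $S_{r-1}$ contains no solution. So $r\le d$ at all times, and there are at most $d$ restarts. Only a restart can release a constraint.

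Within sweep $r$, each face change lowers the dimension, which stays between $n$ and $r$. The sweep therefore uses at most $n-r+1$ faces. Summing over $r$ proves (a).

The test of Step 2 fails at every iteration without a restart. Hence (b) follows from (2.5).

Steps 4 and 5 are executed finitely often. For large $k$, therefore, $I$ and $\delta$ are constant and $s_i(x^k)>\delta$ for all $i\notin I$. By this and (b), every accumulation point of $(x^k)$ lies in $X^*\cap F_I$.

Let $y\in X^*\cap F_I$. By (2.3) and the concavity of $f+\mu_kB_I$,

$$f(y)+\mu_kB_I(y)\le f(x^k)+\mu_kB_I(x^k)+\frac{\mu_k}{k+1}.$$

Since $f(x^k)\le f(y)$, we get $B_I(y)\le B_I(x^k)+1/(k+1)$. Thus every accumulation point maximizes $B_I$ on the convex set $X^*\cap F_I$. By strict concavity, there is only one such point. This proves (c). ∎

The limit lies in the final *open* face, so the barrier is smooth near it. Fast local convergence then needs no strict complementarity.

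**COROLLARY 2.1:** *Let $0<\mu_0<1$ and $\mu_{k+1}=\mu_k^\theta$, with $1<\theta<2$. Assume that $f$ has a Lipschitz Hessian near $x^*$, and that $\nabla^2f(x^*)$ is negative definite on the subspace parallel to the final face. Then $\|x^k-x^*\|=O(\mu_k)$. For large $k$, one Newton step from $x^k$ within that face produces the next center.*

*Proof:* We have $\Pi_Ig(x^*)=0$ and, by (2.3), $\Pi_Ig(x^k)=O(\mu_k)$. The reduced Hessian is nonsingular, so $\|x^k-x^*\|=O(\mu_k)$.

At $x^k$, the reduced gradient of $f+\mu_{k+1}B_I$ is $O(\mu_k)$, and its reduced Hessian has a uniformly bounded inverse for large $k$. The Newton step therefore stays in $F_I$ and leaves a reduced gradient $O(\mu_k^2)=o(\mu_{k+1}/(k+2))$. ∎

## 3. LOWER BOUNDS AND RANDOMIZED METHODS

In the lower bounds, an evaluation at $z$ may return any information determined by the restriction of $f$ to an arbitrarily small neighborhood of $z$. This includes derivatives of all orders.

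Let $\mathcal H(\ell)$ be the set of convex $C^\infty$ functions $h$ on $\mathbb R^n$ with $\|\nabla^2h\|\le\ell$ whose set of minimizers $C(h)$ is nonempty and compact. If $\ell\le L$ and $C(h)\subset\Omega$, then $-h$ is admissible and its solution set is $C(h)$.

Every nonempty polytope $C$ is the zero set of a nonnegative function in $\mathcal H(\ell)$. Indeed, write $C=\{x\mid a_j(x)\le0\text{ for all }j\}$, with finitely many affine $a_j$. Take a small multiple of $\sum_j\psi(a_j(x))$, where $\psi\ge0$ is smooth and convex, vanishes exactly on $(-\infty,0]$, and has a bounded second derivative.

The first lemma moves the solution set without altering the function away from it.

**LEMMA 3.1:** *Let $h\in\mathcal H(\ell)$ and $\ell'>\ell$, and let $W$ be an open set containing $C(h)$. There is an open set $W'$, with $C(h)\subset W'\subset W$, that has the following property. For every nonempty polytope $C'\subset W'$, there is $\tilde h\in\mathcal H(\ell')$ with $C(\tilde h)=C'$ and $\tilde h=h$ outside $W$.*

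*Proof:* We may assume that $\min h=0$. Then $\|\nabla h\|^2\le2\ell h$. The level sets of $h$ are compact, so $\{h\le a\}\subset W$ for some $a>0$.

Since $\int_0^1dt/t$ diverges, there are $b\in(0,a/4)$ and a nondecreasing $C^\infty$ function $p$ such that

$$p=0\text{ on }(-\infty,2b],\qquad p=1\text{ on }[a/2,\infty),\qquad t\,p'(t)\le\frac{\ell'-\ell}{8\ell}.$$

Let $\varphi$ be the primitive of $p$ with $\varphi(t)=t$ for $t\ge a/2$. Put $W'=\{h<2b\}$.

Given $C'\subset W'$, choose a nonnegative $q\in\mathcal H(\ell)$ with zero set $C'$, scaled so that $q\le b$ on $\{h\le a\}$. With $\xi=h-q$, define

$$\tilde h=\varphi(\xi)+q\ \text{ on }\{h\le a\},\qquad\tilde h=h\ \text{ elsewhere}.$$

The two formulas agree where $3a/4\le h\le a$, so $\tilde h$ is smooth. On $\{h\le a\}$,

$$\nabla^2\tilde h=p(\xi)\nabla^2h+(1-p(\xi))\nabla^2q+p'(\xi)\,\nabla\xi\,\nabla\xi^T.$$

This matrix is positive semidefinite. Where $p'(\xi)\ne0$ we have $\xi\ge2b\ge2q$, and hence

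$$\|\nabla\xi\|^2\le4\ell(h+q)=4\ell(\xi+2q)\le8\ell\xi.$$

Therefore $\|\nabla^2\tilde h\|\le\ell'$.

Finally, $\tilde h\ge\varphi(2b)$ on $\{h\le a\}$, with equality exactly on $C'$. Elsewhere $\tilde h>a\ge\varphi(2b)$. So $C(\tilde h)=C'$. ∎

**THEOREM 3.1:** *Let $\Omega$ be any polytope as in (2.1), and let $0\le d\le n$. Suppose that a deterministic method identifies every admissible $C^\infty$ function with $d(f)\le d$. Then, for one such function, it makes at least $N(n,d)$ face changes and at least $d$ releases.*

*Proof:* We construct polytopes $Q_0=\Omega,Q_1,\dots,Q_d$. Each $Q_r$ has dimension $n-r$ and is the intersection of $\Omega$ with an affine space of that dimension. Two properties of such sections will be used.

(i) A closed face of $Q_r$ is obtained by requiring some of the $s_i$ to vanish. So the active set of a point of $Q_r$ determines which closed faces of $Q_r$ contain it.

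(ii) Every vertex of $Q_r$ belongs to $S_r$. Otherwise, its open face in $\Omega$ would meet the affine space in a set containing a segment centered at that vertex.

At each stage we have a closed face $C$ of some $Q_r$, called the *target*, and a function $h\in\mathcal H(\ell)$ with $\ell<L$ and $C(h)=C$. The first target is $\Omega$. By (ii), $d(-h)\le d$, so the method identifies $-h$.

Run the method on $-h$. The *hit* of $C$ is the first index $j$, later than the hit of the previous target if there is one, such that $I(z^j)=I(y)$ for some $y\in C$. It exists because the method identifies $-h$. We maintain the property

$$z^0,\dots,z^{j-1}\notin C, \tag{3.1}$$

which is clear for the first target.

Choose an open set $W\supset C$ whose closure avoids these points. Apply Lemma 3.1 with $\ell<\ell'<L$, and choose the next target $C'$ by the following rule.

- If $\dim C\ge1$, take a facet $C'$ of $C$ that does not contain $y$. One exists because the facets of a polytope have no common point.
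- If $C=\{y\}$ and $r<d$, cut $Q_r$ by a hyperplane that strictly separates $y$ from the other vertices. Take it so close to $y$ that the section $Q_{r+1}$ lies in $W'$, and put $C'=Q_{r+1}$.
- If $C=\{y\}$ and $r=d$, stop.

Replace $h$ by $\tilde h$. The answers at $z^0,\dots,z^{j-1}$ are unchanged, so the method again generates $z^0,\dots,z^j$.

By (i), no point of $C'$ has the active set $I(z^j)$. In particular $z^j\notin C'$. The earlier points lie outside $W\supset C'$, and the later points before the next hit lie outside $C'$ by the definition of a hit. So (3.1) is preserved. Moreover, the next hit has an active set different from $I(z^j)$.

In the second case of the rule, $y$ is the only point of $Q_r$ whose active set contains $I(y)$. A release must therefore occur between this hit and the next.

There are $n-r+1$ targets in $Q_r$, hence $N(n,d)+1$ in all, and the second case occurs $d$ times. The run on the last function contains all the hits. ∎

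Thus Algorithm 2.1 is optimal for all values of $d$ simultaneously.

One may object to counting every trial point. Let us therefore consider *guessing methods*, which evaluate anywhere in $\Omega$ at no cost and announce a set $I$ after each evaluation. Only changes of the announcement are counted. Such a method *solves* a task if, for every admissible $f$, its guesses are eventually constant and correct.

**THEOREM 3.2:** *Let $\Omega$ be a box with $n\ge2$, and consider deterministic guessing methods.*

*(a) For the task of naming the active set of some solution, the optimal worst-case number of changes is $(n-1)(n+2)/2$.*

*(b) Naming a closed face that is minimal among those meeting $X^*$ requires at least $3^{n-1}-1$ changes in the worst case.*

*(c) No method solves the task of naming the set of constraints that are active at all solutions.*

*Proof:* For the upper bound in (a), announce $\emptyset$ while evaluating at all vertices. If $\Delta(v)=0$ at some vertex $v$, then $v$ is a solution by (2.5), and one change suffices. Otherwise (2.7) holds with $r=1$ and $\gamma=\min\{GD,\min_v\Delta(v)/2\}$. Start Algorithm 2.1 with these values and announce its current set $I$. At most $n(n+1)/2$ faces are used, which gives the bound.

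For the lower bounds, write $\Omega=\Omega'\times[l_n,u_n]$. We use targets $C\times T$, where $C\subset\Omega'$ is a polytope and $T\subset(l_n,u_n)$ is a closed interval of positive length. For each of the three tasks, the correct guesses depend only on $C$. The target is modified in two ways.

- Before answering at $z^j$, replace $T$ by a closed subinterval of positive length that avoids the last coordinate of $z^j$.
- After a guess that is correct for the current target, replace $C$ by a rule given below, unless that rule has stopped.

Each replacement uses Lemma 3.1, with $\ell'<L$. The set $W$ for the $k$-th replacement is chosen inside the previous one, within distance $1/k$ of the current target, and with closure disjoint from the points already answered. This is possible because, by induction, these points lie outside the current target.

The functions obtained have $L$-Lipschitz gradients, each vanishing somewhere in $\Omega$, and their values at $z^0$ are eventually constant. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly, together with its gradients, to a convex function $h_\infty$, and $-h_\infty$ is admissible. Each answered point has a neighborhood on which no later modification takes place. So the run we have constructed is the run on $-h_\infty$.

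Suppose that $C$ is replaced only finitely often, and let $T_\infty$ be the intersection of the intervals. For the last $C$, the gradient of $h_\infty$ vanishes on $C\times T_\infty$. Any other point has a neighborhood that misses all sufficiently late sets $W$, so its gradient is nonzero. Hence $X^*=C\times T_\infty$.

A method that solves the task must therefore make a correct guess after the last replacement of $C$. It follows that replacements continue until the rule stops, and that the last $C$ also receives a correct guess.

For (a), use the rule of Theorem 3.1 on $\Omega'$, with $d=n-1$. It forces $N(n-1,n-1)=(n-1)(n+2)/2$ changes.

For (b), keep a family $\mathcal U$ of closed faces of $\Omega'$ that contains every face containing one of its members. Initially it consists of all $3^{n-1}$ faces. Let $C$ be the convex hull of the barycenters of the members of $\mathcal U$. A closed face of $\Omega'$ meets $C$ exactly when it belongs to $\mathcal U$. So the correct guesses are the faces $E\times[l_n,u_n]$ with $E$ minimal in $\mathcal U$. When one is announced, delete $E$ from $\mathcal U$, unless it is the only member. This forces $3^{n-1}$ different guesses.

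For (c), fix a vertex $v$ of $\Omega'$. Let $C$ alternate between $\{v\}$ and a sufficiently small full-dimensional box in $\Omega'$ with vertex $v$. The correct guesses for these two targets differ, and the rule never stops. So the guesses change infinitely often, a contradiction. ∎

We return to methods in which every evaluation point counts, and now allow random choices. The function is fixed independently of these choices.

**THEOREM 3.3:** *Let $\Omega$ be a box.*

*(a) If a randomized method identifies every admissible function with probability one, then its expected number of face changes is at least $\log((n+1)!)$ for some admissible $C^\infty$ function.*

*(b) There is a randomized method that identifies every admissible function with probability one, and makes at most $4+14\,n\log(6n)$ face changes in expectation. The closure of its final face is minimal among the closed faces meeting $X^*$.*

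*Proof of (a):* We repeat the construction of Theorem 3.1 with $d=n$, but branch over all facets of each target of positive dimension. This gives a finite tree of depth $M=n(n+3)/2$. A node $\nu$ carries a target $C_\nu$, a function $h_\nu$ and an open set $W_\nu\supset C_\nu$. All runs use the same random seed.

Let $t_\nu$ be the first index, not smaller than the corresponding index of the parent, at which the run on $-h_\nu$ has the active set of a point of $C_\nu$. Call this active set $A_\nu$. The index $t_\nu$ is finite almost surely.

Say that $\nu$ *fails* if one of the points with index less than $t_\nu$ in this run lies in $\overline W_\nu$. If no proper ancestor of $\nu$ fails, these finitely many points lie outside the compact set $C_\nu$, as in (3.1). Given $\varepsilon>0$, we can therefore choose $W_\nu$ so small that $\nu$ is the first failing node on its branch with probability at most $\varepsilon$. The children of $\nu$ are then built by Lemma 3.1.

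Choose a branch by taking a uniformly random child at each node, independently of the seed. Let $Z\le M$ be the number of changes in the sequence $(A_\nu)$ along this branch.

Each of the $n$ vertex cuts gives a change. Since $\Omega$ is a box, $Q_r$ is a simplex for $r\ge1$. If $C_\nu$ is a simplex of dimension $e\ge1$, a random facet misses a given point of $C_\nu$ with probability at least $1/(e+1)$. By (i), a change then follows. Hence

$$\mathbb E Z\ge n+\sum_{r=1}^n\sum_{e=1}^{n-r}\frac1{e+1}=\sum_{j=1}^n\left(1+\frac12+\dots+\frac1j\right)>\log((n+1)!).$$

With probability at least $1-M\varepsilon$, no internal node of the branch fails. In that case the sets $A_\nu$ occur, in order, in the run on the function at the leaf. So some leaf function causes at least $\mathbb EZ-M^2\varepsilon$ face changes in expectation. It suffices to take $\varepsilon$ small.

*Proof of (b):* For $t=1,2,\dots$, fix a finite set $Y_t$ of interior points such that every point of $\Omega$ is within distance $1/t$ of $Y_t$. The function

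$$u_t(x)=\min_{y\in Y_t}\{f(y)+G\|x-y\|\}$$

satisfies $f\le u_t\le f+2G/t$ on $\Omega$.

For a closed face $E$, let $\tau(E)$ be the first $t$ such that $\max_Eu_t<\max_{Y_t}f$, or $\infty$ if there is none. Then $\tau(E)$ is finite exactly when $E$ misses $X^*$. Also, $E'\subset E$ implies $\tau(E')\le\tau(E)$. These numbers do not depend on any random choice.

Let $\mathcal M_t$ be the family of minimal closed faces with $\tau(E)>t$. It is nonempty because $\tau(\Omega)=\infty$. Give each face $E$ the weight $w^{\dim E}$, where $w=1/(3n)$, and let $V_t$ be the total weight of $\mathcal M_t$. Then $V_0=2^n$ and $V_t\ge w^n$.

The method starts in the interior with $t=0$, and repeats the following steps.

1. Draw $E\in\mathcal M_t$ with probability proportional to its weight.
2. Compute centers in the relative interior of $E$, with $\mu\to0$, until $\Delta(x)\ge(m+2)\mu$.
3. Return to the interior of $\Omega$. Increase $t$, evaluating $f$ on each new $Y_t$, until $t=\tau(E)$.

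By Lemma 2.2, the second step ends if and only if $E$ misses $X^*$. If it does not end, then $E$ meets $X^*$ and none of its proper faces does. The method has then identified $f$ on a minimal face. Each draw accounts for at most two face changes.

It remains to count the draws. The faces of the box that properly contain $E$ have total weight

$$w^{\dim E}\left((1+w)^{n-\dim E}-1\right)\le(e^{1/3}-1)\,w^{\dim E}\le\tfrac12w^{\dim E}.$$

For $t'>t$, each member of $\mathcal M_{t'}\setminus\mathcal M_t$ properly contains some $E\in\mathcal M_t$ with $\tau(E)\le t'$. Therefore

$$V_{t'}\le V_t-\frac12\sum_{E\in\mathcal M_t,\ \tau(E)\le t'}w^{\dim E}. \tag{3.2}$$

Call a draw $E$ *good* if the faces $E'\in\mathcal M_t$ with $\tau(E')\le\tau(E)$ carry at least half of $V_t$. Given the past, a draw is good with probability at least $1/2$. By (3.2), the total weight never increases, and a good draw either is the last draw or multiplies that weight by at most $3/4$.

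Since $V_0/w^n=(6n)^n$, there are at most $1+n\log(6n)/\log(4/3)$ good draws. The expected number of draws is at most twice this number, and the expected number of face changes is at most four times it. As $4/\log(4/3)<14$, the proof is complete. ∎

## 4. FINAL REMARKS

The test of [8] proves that one closed face contains no solution. Lemma 2.4 shows that, if the face was reached by adding constraints with a suitable threshold, a test of the same kind eliminates all faces of a given dimension. This is why at most $n$ releases are needed.

Our bounds do not say when the last face change occurs. On a box with $n\ge2$, no deterministic method admits such a bound in terms of $\Omega$ and $L$ alone, because the replacements of $C$ in the proof of Theorem 3.2 may be postponed at will. We report no numerical experiments, and the threshold $\delta$ may become too small for floating point arithmetic.

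Algorithm 2.1 solves one unconstrained problem approximately per iteration, and never enumerates faces. The method of Theorem 3.3 (b), on the other hand, uses exhaustive search and only serves to determine the optimal order. We do not know whether $O(n\log n)$ expected face changes can be achieved without such a search.
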